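\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An elementary proof of the oracle inequality for\\
functional distance-weighted discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for penalized classifiers are usually derived from empirical process theory. The oracle inequality of Sang, Kashlak and Kong for functional distance-weighted discrimination is an example: it rests on a general model selection theorem and on two bounds for local empirical processes. We give a direct proof whose only probabilistic step is a union bound, over one finite net, of the Bernstein and Hoeffding inequalities. Controlling both the loss and its gradient on the net makes the discretization error quadratic in the mesh, so one scale suffices. The argument covers the spectral and the entropy setting together, and allows any positive constant in the condition on the tuning parameter. For the squared Sobolev norm the inequality holds at every sample size and confidence level. For a penalty with a null space it holds once $n$ is large compared with $1+\log(1/\delta)$, where $1-\delta$ is the confidence level. We show by example that it is false without such a restriction.
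\end{abstract}

\section{Introduction}

In functional classification a label is predicted from a random curve. Since the covariate is infinite dimensional, a common strategy is to project it onto one smooth direction and to classify the resulting score. \citet{sang} chose this direction from a Sobolev space of order $m$, by minimizing a penalized empirical risk under the loss of distance-weighted discrimination (DWD; \citealp{marron,wang}). Their main result, Theorem~2, is a non-asymptotic oracle inequality for this classifier. It permits a tuning parameter $\lambda_n$ as small as $n^{-2m/(2m+1)}$, well below $n^{-1/2}$.

This range of $\lambda_n$ is what makes the result difficult. Strong convexity of the penalty yields an error of order $1/(n\lambda_n)$ \citep{sridharan}, which exceeds $\lambda_n$ when $\lambda_n<n^{-1/2}$. A union bound over an $\veps$-net, combined with the Lipschitz property of the loss, balances $\veps$ against $\veps^{-1/m}/n$ and stops at $n^{-m/(m+1)}$. \citet{sang} followed the analysis of support vector machines by \citet{blanchard}. They invoked the model selection theorem of that paper, which is built on Talagrand's inequality and peeling. To verify its conditions they used symmetrization, contraction and a local Rademacher bound in one setting, and a chaining bound in the other. Similar tools underlie the general theories of \citet[Chapter~7]{steinwart} and \citet{alquier}. More recently, \citet{kalogridis} linearized the objective function of kernel M-estimators, and treated the remainder by symmetrization and contraction.

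In this article we show that none of these tools is needed for functional DWD. The loss has a Lipschitz derivative, and its gradient with respect to the slope function is a bounded vector in $L^2$. We can therefore control the average loss and the average gradient at every point of a net, and reach all other points by a Taylor expansion. The balance is now between $\veps^2$ and $\veps^{-1/m}/n$, which gives exactly $n^{-2m/(2m+1)}$. By convexity, this has to be done on only one sublevel set of the penalized risk.

The ingredients have precedents. The use of convexity in place of peeling is taken from \citet{geer}. The closest work to our discretization is that of \citet{zhang}, who concentrated the gradients of a smooth loss on a net. \citet{carmon} combined a net and Bernstein's inequality with a first-order expansion at the risk minimizer. Both of these net arguments are finite dimensional, so that a fine mesh costs only a logarithm. Our contribution is to observe that, on a Sobolev ball, the second-order error lets a coarse net replace chaining, and to derive the oracle inequality from this fact.

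Section~\ref{sec-method} recalls the classifier. Section~\ref{sec-theory} states the oracle inequality, without and with scalar covariates, and compares it with the original. Section~\ref{sec-end} discusses the scope of the argument, and the Appendix contains the proofs.

\section{Methodology}\label{sec-method}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in L^2[0,1]\times\{-1,1\}$. We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_2$ for the inner product and norm of $L^2[0,1]$. For an integer $m\ge1$, let $\mH=\mathcal{W}_2^m([0,1])$ be the Sobolev space with
\[
\norm{\beta}^2=\sum_{l=0}^{m-1}\Big(\int_0^1\beta^{(l)}\Big)^2+\int_0^1(\beta^{(m)})^2 ,
\]
and let $B$ be its unit ball. This is a reproducing kernel Hilbert space, and $\norm{\beta}_2\le\norm{\beta}$ by Poincar\'e's inequality. As in Section~2.1 of \citet{sang}, the penalty is a squared norm or semi-norm. That is, $\mH=\mH_0\oplus\mH_1$ is an orthogonal decomposition with $N=\dim\mH_0<\infty$, and
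\[
J(\beta_0+\beta_1)=\norm{\beta_1}^2,\qquad \beta_0\in\mH_0,\quad \beta_1\in\mH_1 .
\]
The case $N=0$ is the squared norm. Taking for $\mH_0$ the polynomials of degree less than $m$ gives the roughness penalty $\int_0^1(\beta^{(m)})^2$.

Fix $q>0$, and put $u_q=q/(q+1)$ and $c_q=q^q/(q+1)^{q+1}\le 1/(q+1)$. The DWD loss is
\[
V_q(u)=\begin{cases}1-u & \text{if } u\le u_q,\\ c_qu^{-q} & \text{if } u>u_q.\end{cases}
\]
Its derivative equals $-1$ for $u\le u_q$ and $-(u_q/u)^{q+1}$ for $u>u_q$. Hence $V_q$ is convex and $1$-Lipschitz, and $V_q'$ is Lipschitz with constant $(q+1)^2/q$.

Let $f_\beta(x)=\langle x,\beta\rangle$. The functional DWD classifier is the sign of $\hat f=f_{\hat\beta}$, where $\hat\beta$ minimizes
\begin{equation}\label{eq-target}
n^{-1}\sum_{i=1}^nV_q\{y_if_\beta(x_i)\}+\lambda_nAMJ(\beta)
\end{equation}
over $\mH$. The constants $A$ and $M$ are specified in the next section.

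\section{Theoretical properties}\label{sec-theory}

Let $\eta(x)=\mathrm{P}(Y=1\mid X=x)$, and let $f^*=2\cdot\mathbf{1}\{\eta>1/2\}-1$ be the Bayes classifier. The risk and the relative risk are
\[
\risk(f)=\E V_q\{Yf(X)\},\qquad L(f,g)=\risk(f)-\risk(g).
\]
We impose one condition on the noise and one on the covariate and the kernel.
\begin{enumerate}
\item[(C1)] For some $\eta_0,\eta_1>0$ and all $x$, we have $|\eta(x)-1/2|\ge\eta_0$ and $\min\{\eta(x),1-\eta(x)\}\ge\eta_1$.
\item[(C2)] For some $A,M>0$, we have $\norm{X}_2\le A$, and the reproducing kernel has $L^2$ norm at most $M$.
\end{enumerate}
\citet{sang} assume $|\eta(x)-1/2-c_q/4|\ge\eta_0$ for all $q\ge q_0$, which gives the first half of (C1) on letting $q\to\infty$. They also mention the inequality $c_q<4-2/\eta_0$. It is incompatible with $\eta_0<1/2$, and we do not assume it.

The size of $\mH$ is measured in one of two ways. In setting (S1), $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues on $L^2[0,1]$ of the reproducing kernel of $\mH$ (that of $\mH_1$ may be used instead), and
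\[
\gamma(n)=\frac1{\sqrt n}\inf_{d\in\mathbb{N}}\bigg\{\frac{2d}{\sqrt n}+\frac{A\eta_1}{M}\Big(\sum_{j>d}\mu_j\Big)^{1/2}\bigg\}.
\]
In setting (S2), $H_\infty(B,\veps)$ is the logarithm of the $\veps$-covering number of $B$ in the supremum norm, and $\gamma(n)=(x^*)^2/M^2$, where $x^*>0$ solves
\[
\int_0^x\sqrt{H_\infty(B,\veps)}\,d\veps=\frac{\sqrt n\,x^2}{AM}.
\]

Unlike the hinge risk, $\risk$ is not in general minimized by $f^*$. Its minimizer, given by \citet{wang} and verified in Lemma~\ref{lem-var}, is
\[
f_q=f^*\,u_q\bigg\{\frac{\max(\eta,1-\eta)}{\min(\eta,1-\eta)}\bigg\}^{1/(q+1)} .
\]
We first compare with $f_q$ and then pass to $f^*$. For $n\ge2$ and $\delta\in(0,1)$, put
\[
\tau=n^{-2m/(2m+1)}+\frac{\log(1/\delta)}{n}.
\]

\begin{theorem}\label{thm-main}
Assume (C1) and (C2), take either setting, and fix any $C>0$. There are constants $k,k_1>0$ with the following property. Let
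\begin{equation}\label{eq-lambda}
\lambda_n\ge C\Big\{\gamma(n)+\frac{\log(\delta^{-1}\log n)\vee1}{n}\Big\},
\end{equation}
and if $N>0$ suppose also that $k\tau\le1$. Then, with probability at least $1-\delta$, the function \eqref{eq-target} has a minimizer, and every minimizer satisfies
\begin{equation}\label{eq-strong}
L(\hat f,f_q)+\lambda_nAMJ(\hat\beta)\le2\inf_{\beta\in\mH}\big\{L(f_\beta,f_q)+\lambda_nAMJ(\beta)\big\}+k\tau .
\end{equation}
Consequently, with $k_0=c_q/2$,
\begin{equation}\label{eq-oracle}
L(\hat f,f^*)\le2\inf_{\beta\in\mH}\big\{L(f_\beta,f^*)+2\lambda_nAMJ(\beta)+\lambda_nk_1+k_0\big\}.
\end{equation}
The constants $k$ and $k_1$ depend only on $C,m,q,A,M,\eta_0,\eta_1$ and, if $N>0$, on $\mH_0$ and the law of $X$.
\end{theorem}

Inequality \eqref{eq-oracle} is the conclusion of Theorem~2 of \citet{sang}, where $C$ is a universal constant and $k_0,k_1$ are unspecified. Inequality \eqref{eq-strong} is stronger, since its remainder tends to zero. The next two remarks, proved in Appendix~A.3, complete the comparison.

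\begin{remark}\label{rem-null}
The original statement places no restriction on $(n,\delta)$. Its proof, however, treats the sets $\{J\le R\}$ as balls of $\mH$, which they are only if $N=0$. For the roughness penalty a restriction is necessary. There is a law satisfying (C1) and (C2) under which, for any $n\ge2$ and any $C,k_0,k_1$, the probability of \eqref{eq-oracle} falls below $1-\delta$ when $\delta$ is small and \eqref{eq-lambda} is an equality. Moreover, the restriction must depend on the law of $X$.
\end{remark}

\begin{remark}\label{rem-unif}
If $k_0=c_q/2$ is replaced by $k_0=3/2$, then the assertion about \eqref{eq-oracle} holds without the first half of (C1), and with $k$ and $k_1$ independent of $q$.
\end{remark}

Suppose next that a vector $z\in\real^p$ is observed with each curve, so that $\eta$, $f^*$ and $f_q$ are functions of $(x,z)$. The score becomes $f_{\beta,w}(x,z)=\langle x,\beta\rangle+z^{\sf T}w$, where $w\in\real^p$ is not penalized. We need one more condition.
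\begin{enumerate}
\item[(C3)] The Euclidean norm of $z$ is at most a constant $\Pi$.
\end{enumerate}
The following result corresponds to Corollary~1 of \citet{sang}. It includes an intercept as a special case.

\begin{corollary}\label{cor-main}
Assume (C1)--(C3). In \eqref{eq-target}--\eqref{eq-oracle} and in $\gamma(n)$, replace $f_\beta$ by $f_{\beta,w}$, $A$ by $A^*=A+\Pi/M$, and $B$ by its product with the unit ball of $\real^p$. Take minima and infima over $(\beta,w)$. Then Theorem~\ref{thm-main} holds whenever $k\tau\le1$, with constants that also depend on $p$, $\Pi$ and the law of the covariates.
\end{corollary}

\section{Conclusion}\label{sec-end}

We have derived the oracle inequality for functional DWD from one net and one Taylor expansion. The settings (S1) and (S2) need no separate probabilistic treatment, because each only ensures that $\lambda_n$ is at least of order $\tau$. The argument does use the smoothness of the loss and the quadratic growth of the penalty. Both are present in the problem of \citet{sang}. We make no claim about the hinge loss with an unsquared norm penalty, for which \citet{blanchard} developed their method.

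\begin{thebibliography}{99}

\bibitem[Alquier et al.(2019)]{alquier}
Alquier, P., Cottet, V. and Lecu\'e, G. (2019) Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.}, \textbf{47}, 2117--2144.

\bibitem[Birman and Solomjak(1967)]{birman}
Birman, M. S. and Solomjak, M. Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sbornik}, \textbf{2}, 295--317.

\bibitem[Blanchard et al.(2008)]{blanchard}
Blanchard, G., Bousquet, O. and Massart, P. (2008) Statistical performance of support vector machines. \emph{Ann. Statist.}, \textbf{36}, 489--531.

\bibitem[Boucheron et al.(2013)]{boucheron}
Boucheron, S., Lugosi, G. and Massart, P. (2013) \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Carmon et al.(2023)]{carmon}
Carmon, D., Livni, R. and Yehudayoff, A. (2023) The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

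\bibitem[Kalogridis(2026)]{kalogridis}
Kalogridis, I. (2026) Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov}
Kolmogorov, A. N. and Tikhomirov, V. M. (1959) $\veps$-entropy and $\veps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, \textbf{14}(2), 3--86.

\bibitem[Marron et al.(2007)]{marron}
Marron, J. S., Todd, M. J. and Ahn, J. (2007) Distance-weighted discrimination. \emph{J. Am. Statist. Ass.}, \textbf{102}, 1267--1271.

\bibitem[Sang et al.(2021)]{sang}
Sang, P., Kashlak, A. B. and Kong, L. (2021) A reproducing kernel Hilbert space framework for functional classification. arXiv:2103.04504.

\bibitem[Sridharan et al.(2008)]{sridharan}
Sridharan, K., Shalev-Shwartz, S. and Srebro, N. (2008) Fast rates for regularized objectives. In \emph{Advances in Neural Information Processing Systems 21}.

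\bibitem[Steinwart and Christmann(2008)]{steinwart}
Steinwart, I. and Christmann, A. (2008) \emph{Support Vector Machines}. Springer.

\bibitem[van de Geer(2007)]{geer}
van de Geer, S. A. (2007) On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. \emph{IMS Lecture Notes Monogr. Ser.}, \textbf{55}, 121--134.

\bibitem[Wang and Zou(2018)]{wang}
Wang, B. and Zou, H. (2018) Another look at distance-weighted discrimination. \emph{J. R. Statist. Soc. B}, \textbf{80}, 177--198.

\bibitem[Zhang et al.(2017)]{zhang}
Zhang, L., Yang, T. and Jin, R. (2017) Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. arXiv:1702.02030.

\end{thebibliography}

\section*{Appendix}

\subsection*{A.1: Proof of Theorem~\ref{thm-main}}

We write $P$ for expectation over $(X,Y)$ and $P_n$ for the sample average. Put
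\[
h_\beta(x,y)=V_q\{yf_\beta(x)\}-V_q\{yf_q(x)\},
\]
so that $Ph_\beta=L(f_\beta,f_q)$. The letter $c$ denotes positive constants that depend only on the quantities listed at the end of Theorem~\ref{thm-main}. In particular, they do not depend on $n$, $\delta$, $\lambda_n$, the choice of $k$, or the radius $R$ below.

We use two textbook inequalities for the average $\bar\xi$ of $n$ independent copies of $\xi$. Let $s>0$. If $\xi$ is real and $|\xi|\le b$, then with probability at least $1-2e^{-s}$,
\begin{equation}\label{eq-bern}
|\bar\xi-\E\xi|\le\sqrt{2s\,\E\xi^2/n}+bs/n .
\end{equation}
If $\xi$ lies in a separable Hilbert space and $\norm{\xi}\le b$, then with probability at least $1-e^{-s}$,
\begin{equation}\label{eq-hoef}
\norm{\bar\xi-\E\xi}\le b(1+\sqrt{2s})/\sqrt n .
\end{equation}
The first is Bernstein's inequality. The second is Hoeffding's inequality in Hilbert space, which follows from $\E\norm{\bar\xi-\E\xi}^2\le b^2/n$ and the bounded differences inequality. See \citet[Theorems~2.10 and~6.2]{boucheron}.

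Lemmas~\ref{lem-var} and~\ref{lem-sob} are calculations about the loss and the Sobolev ball. The main step is Lemma~\ref{lem-net}.

\begin{lemma}\label{lem-var}
The function $f_q$ minimizes $\risk$, and $L(f^*,f_q)\le c_q$. If $R\ge1$ and $\norm{\beta}\le R$, then $|h_\beta|\le cR$ and $Ph_\beta^2\le cR\,Ph_\beta$.
\end{lemma}

\begin{proof}
Fix $x$. By symmetry we may assume that $\eta=\eta(x)\in[1/2+\eta_0,1-\eta_1]$. The conditional risk $F(t)=\eta V_q(t)+(1-\eta)V_q(-t)$ is convex. For $t>u_q$ its derivative is $1-\eta-\eta(u_q/t)^{q+1}$, which vanishes at $t_0=f_q(x)$. Thus $t_0$ minimizes $F$. Since $V_q(t)+V_q(-t)\ge2V_q(0)=2$, we also have $F(t_0)\ge2(1-\eta)\ge F(1)-c_q$. This proves the first sentence.

As $x$ varies, $t_0$ stays in a compact subset of $(u_q,\infty)$, and on this half-line $V_q''$ is positive and continuous. So there is a constant $a>0$ such that $F''\ge2a$ on $[t_0-a,t_0+a]$. By Taylor's theorem inside this interval and convexity outside it,
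\[
F(t)-F(t_0)\ge a|t-t_0|\min(|t-t_0|,a),\qquad t\in\real .
\]
For $t=f_\beta(x)$ we have $|h_\beta|\le|t-t_0|\le cR$, and therefore $h_\beta^2\le(t-t_0)^2\le cR\{F(t)-F(t_0)\}$. Now take expectations.
\end{proof}

The estimates behind the next lemma are classical \citep{kolmogorov,birman}. We include their proofs for completeness. A set is called $\veps$-separated if its points are more than $\veps$ apart in $\norm{\cdot}_2$.

\begin{lemma}\label{lem-sob}
(a) For $\veps>0$, an $\veps$-separated subset of $B$ has at most $\exp(c\veps^{-1/m})$ points.
(b) In either setting, \eqref{eq-lambda} implies $\tau\le c\lambda_n$.
\end{lemma}

\begin{proof}
In the $L^2$ eigenbasis of the kernel of $\mH$, the ball $B$ is the ellipsoid with semi-axes $\sqrt{\mu_j}$. Also, $\sqrt{\mu_j}$ is the maximum, over $j$-dimensional subspaces of $\mH$, of the minimum of $\norm{\beta}_2/\norm{\beta}$ on the subspace.

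(a) A subspace of dimension $md+1$ contains some $\beta\ne0$ whose derivatives of orders $0,\ldots,m-1$ vanish at $0,1/d,\ldots,(d-1)/d$. Integrating $m$ times on each interval of length $1/d$ gives $\norm{\beta}_2\le d^{-m}\norm{\beta^{(m)}}_2$. Hence $\sqrt{\mu_j}\le cj^{-m}$.

Now keep only the $d$ coordinates with $\sqrt{\mu_j}>\veps/4$. This moves each point of $B$ by at most $\veps/4$. The balls of radius $\veps/4$ in $\real^d$ around the images of an $\veps$-separated set are thus disjoint, and they lie in the ellipsoid with semi-axes $2\sqrt{\mu_j}$. Comparing volumes, their number is at most
\[
\prod_{j\le d}\frac{8\sqrt{\mu_j}}{\veps}\le\Big(\frac{v^d}{d!}\Big)^m\le e^{mv},\qquad\text{where } v=c\veps^{-1/m}.
\]

(b) Fix a smooth function $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $\norm{\phi^{(m)}}_2=1$. The functions $\beta(t)=d^{-m}\sum_{i=0}^{d-1}a_i\phi(dt-i)$ satisfy
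\[
\norm{\beta}^2=d^{-1}\sum_i a_i^2,\qquad \norm{\beta}_2=d^{-m}\norm{\phi}_2\norm{\beta}.
\]
Hence $\mu_d\ge d^{-2m}/c$. Such a bound also holds for the kernel of $\mH_1$, whose $d$th eigenvalue is at least $\mu_{d+N}$. Taking $a_i=\pm1$ shows that $H_\infty(B,\veps)\ge d\log2$ whenever $\veps<d^{-m}\norm{\phi}_\infty$.

Let $D=n^{1/(2m+1)}$, so that $D/n=D^{-2m}=n^{-2m/(2m+1)}$. In (S1), each $d$ satisfies either $d\ge D$ or $\sum_{j>d}\mu_j\ge D^{1-2m}/c=D^2/(cn)$. In (S2), monotonicity of the entropy gives $H_\infty(B,x^*)\le n(x^*)^2/(AM)^2$. So, with $d=\lceil D\rceil$, either $x^*\ge d^{-m}\norm{\phi}_\infty$ or $(x^*)^2\ge d/(cn)$. In every case $\gamma(n)\ge D/(cn)$. Finally, $\log(\delta^{-1}\log n)\vee1\ge\frac12\log(1/\delta)$ for $n\ge2$.
\end{proof}

\begin{lemma}\label{lem-net}
Let $R\ge1$, and let $S\subset\mH$ be a non-empty deterministic set on which $\norm{\beta}\le R$ and $Ph_\beta\le R^2\tau$. Then, with probability at least $1-\delta$,
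\[
\sup_{\beta\in S}|(P_n-P)h_\beta|\le cR^{7/4}\tau .
\]
\end{lemma}

\begin{proof}
Let $\veps=\sqrt{R\tau}$, let $T$ be a maximal $\veps$-separated subset of $S$, and put $s=\log(3|T|/\delta)\ge1$. Lemma~\ref{lem-sob}(a) gives $\log|T|\le c(R/\tau)^{1/(2m)}$. By the definition of $\tau$, each of $\tau^{-1/(2m)}$, $\log(1/\delta)$ and $1$ is at most $n\tau$. Therefore
\[
s/n\le cR^{1/2}\tau .
\]
The gradient of the loss at $\theta$ is $g_\theta(x,y)=yV_q'\{yf_\theta(x)\}\,x$, and $\norm{g_\theta}_2\le A$. By Lemma~\ref{lem-var}, $|h_\theta|\le cR$ and $Ph_\theta^2\le cR^3\tau$ for $\theta\in T$. Apply \eqref{eq-bern} to $h_\theta$ and \eqref{eq-hoef} to $g_\theta$. With probability at least $1-3|T|e^{-s}=1-\delta$, all $\theta\in T$ satisfy
\begin{align*}
|(P_n-P)h_\theta|&\le c\sqrt{R^3\tau s/n}+cRs/n\le cR^{7/4}\tau,\\
\norm{(P_n-P)g_\theta}_2&\le3A\sqrt{s/n}\le cR^{1/4}\sqrt\tau .
\end{align*}
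Given $\beta\in S$, maximality of $T$ provides $\theta\in T$ with $\norm{\beta-\theta}_2\le\veps$. Since $V_q'$ is Lipschitz,
\begin{equation}\label{eq-taylor}
|h_\beta-h_\theta-\langle g_\theta,\beta-\theta\rangle|\le\frac{(q+1)^2}{2q}A^2\veps^2
\end{equation}
at every $(x,y)$. Consequently,
\[
|(P_n-P)h_\beta|\le cR^{7/4}\tau+cR^{1/4}\sqrt\tau\,\veps+c\veps^2\le cR^{7/4}\tau .\qedhere
\]
\end{proof}

All that matters about the exponent $7/4$ is that it is smaller than $2$, the degree of the penalty.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Define the convex continuous functions
\[
G(\beta)=Ph_\beta+\lambda_nAMJ(\beta),\qquad G_n(\beta)=P_nh_\beta+\lambda_nAMJ(\beta).
\]
Then $G_n$ has the same minimizers as \eqref{eq-target}. Both terms of $G$ are non-negative, and $G(0)\le1$. For $k\ge1$ to be chosen, put
\[
r=2\inf G+k\tau,\qquad S=\{\beta:G(\beta)\le r\}.
\]
Inequality \eqref{eq-strong} says that $\hat\beta\in S$.

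We first show that, for a constant $c_1\ge1$ not depending on $k$,
\begin{equation}\label{eq-radius}
\norm{\beta}\le R:=c_1\sqrt{r/\tau}\qquad\text{for all }\beta\in S .
\end{equation}
By Lemma~\ref{lem-sob}(b), $\norm{\beta_1}^2=J(\beta)\le cr/\tau$ on $S$. This is \eqref{eq-radius} if $N=0$.

If $N>0$, let $\mN=\{\psi\in\mH_0:f_\psi(X)=0\text{ a.s.}\}$. This space is finite dimensional, so almost surely both $G$ and $G_n$ are invariant under all translations by $\mN$. We may therefore restrict them, and $S$, to the orthogonal complement $\mN^\perp$ in $\mH$. On the finite-dimensional space $\mH_0\cap\mN^\perp$ the map $\psi\mapsto\E|f_\psi(X)|$ is a norm, so it is equivalent to $\norm{\cdot}$. Since $V_q(u)\ge\max(0,-u)$ and $k\tau\le1$, every $\beta\in S$ satisfies
\[
\eta_1\E|f_\beta(X)|\le\risk(f_\beta)\le r+\risk(f_q)\le3+\risk(0)=4 .
\]
Hence $\norm{\beta_0}\le c\,\E|f_{\beta_0}(X)|\le c(4/\eta_1+A\norm{\beta_1})$. As $r/\tau\ge1$, this gives \eqref{eq-radius}.

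On $S$ we also have $Ph_\beta\le r\le R^2\tau$. By Lemma~\ref{lem-net}, with probability at least $1-\delta$,
\[
\sup_S|G_n-G|\le c\,r(\tau/r)^{1/8}\le ck^{-1/8}r\le r/5,
\]
where we fix $k$ large enough for the last inequality to hold. We work on this event.

Choose $\bar\beta$ with $G(\bar\beta)\le r/2$, and suppose that $G_n(\beta)\le G_n(\bar\beta)$ for some $\beta\notin S$. The segment from $\bar\beta$ to $\beta$ contains a point $\tilde\beta$ with $G(\tilde\beta)=r$. Convexity of $G_n$ then gives
\[
4r/5\le G_n(\tilde\beta)\le G_n(\bar\beta)\le r/2+r/5,
\]
which is impossible. Thus $G_n>G_n(\bar\beta)$ outside $S$. A convex continuous function attains its minimum on a closed bounded convex subset of a Hilbert space, such as $S$. So minimizers of $G_n$ exist and all lie in $S$, which proves \eqref{eq-strong}.

To obtain \eqref{eq-oracle}, substitute $L(f,f_q)=L(f,f^*)+L(f^*,f_q)$ on both sides of \eqref{eq-strong}. Then use $L(f^*,f_q)\le c_q$ and $k\tau\le ck\lambda_n$.
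\end{proof}

\subsection*{A.2: Proof of Corollary~\ref{cor-main}}

Regard $(x,z)$ as a vector of norm at most $A+\Pi$ in $L^2\times\real^p$. Regard $J$ as a penalty on $\mH\times\real^p$ with null space $\mH_0\times\real^p$. The Sobolev structure entered Appendix~A.1 only through Lemma~\ref{lem-sob}, so it is enough to check that lemma. For part (a), cover each factor of the product ball by balls of radius $\veps/4$. A product of two such balls contains at most one point of an $\veps$-separated set. The logarithm of the size of the set is thus at most $c\veps^{-1/m}+p\log(1+8/\veps)\le c\veps^{-1/m}$. Part (b) persists because the entropy of the product ball is at least that of $B$, and replacing $A$ by $A^*$ changes only constants. \qed

\subsection*{A.3: Proofs of Remarks~\ref{rem-null} and~\ref{rem-unif}}

\begin{proof}[Proof of Remark~\ref{rem-null}]
Let $X$ be the constant curve of height $U$, with $U$ uniform on $(0,1)$. Let $Y$ be independent of $X$, with $\mathrm{P}(Y=1)=3/4$. Then $f_\beta(X)=bU$, where $b=\int\beta$. Constant slope functions are not penalized, so minimizing \eqref{eq-target} amounts to minimizing $\sum_iV_q(y_iU_ib)$ over $b\in\real$.

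Let $0<\veps<1$ and $\delta=\veps^n/4$. With probability at least $3\veps^n/8>\delta$, both labels occur and all $U_i\le\veps$. On this event the sum tends to infinity with $|b|$. For $|b|\le u_q/\veps$ it equals $n-b\sum_iy_iU_i$, whose slope is almost surely non-zero. Hence minimizers exist, and all of them satisfy $|\hat b|\ge u_q/\veps$. It follows that $\risk(\hat f)\ge|\hat b|\,\E U/4\ge u_q/(8\veps)$. With equality in \eqref{eq-lambda}, the choice $\beta=0$ shows that the right side of \eqref{eq-oracle} is $O\{\log(1/\veps)\}$. So \eqref{eq-oracle} fails on this event when $\veps$ is small. The same example, with $X=0$ and $z=U$, applies to Corollary~\ref{cor-main}.

For the last assertion, fix any $n\ge2$ and let $U$ instead be Bernoulli with mean $1/n$. With probability at least $1/4$ all the observed curves vanish. Every constant is then a minimizer, and these minimizers have unbounded risk. Thus no sample size suffices for all laws when $\delta<1/4$.
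\end{proof}

\begin{proof}[Proof of Remark~\ref{rem-unif}]
Repeat Appendix~A.1 with $h_\beta=V_q(yf_\beta)$. Now $0\le h_\beta\le1+AR$ for $\norm{\beta}\le R$, which gives the two bounds on $h_\beta$ in Lemma~\ref{lem-var} directly. In Lemma~\ref{lem-net}, replace \eqref{eq-taylor} by $|h_\beta-h_\theta|\le A\veps$. Since $2A\veps\le1/5+5A^2\veps^2$, the bound becomes $cR^{7/4}\tau+1/5$. No constant now depends on $q$ or $\eta_0$.

Take $r=2\inf G+k\tau+1$, and choose $\bar\beta$ with $G(\bar\beta)\le(r-1)/2$. Then \eqref{eq-radius} still holds, because $\risk(f_\beta)\le r\le4$ on $S$ when $k\tau\le1$. For large $k$ we get $\sup_S|G_n-G|\le(r+1)/5$, whereas $r-G(\bar\beta)\ge(r+1)/2$. The segment argument again yields $G(\hat\beta)\le r$. Since $\risk(f^*)\le2$, this implies \eqref{eq-oracle} with $k_0=3/2$.
\end{proof}

\end{document}
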